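# Ranking with submodular functions out of order

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy selection is the usual way to maximize a submodular function, and for choosing a set of given size it has the best possible ratio, $e/(e-1)$. For *max-submodular ranking* (MSR), where each of several functions reads a prefix of its own length, the greedy algorithms of Zhang, Tatti and Gionis guarantee only 2 (unweighted) and 3 (weighted). Both write the list from the top down. We ask whether the loss is due to being greedy or to this order, and show that for large budgets it is almost entirely due to the order.

In the top-down order no choice of weights beats 2, and the weighted greedy has ratio exactly $13/5$. The unweighted greedy, with the same number of evaluations, has ratio exactly $9/5$ if it fills the even positions and then the odd ones, both from the bottom up. Another explicit order has ratio $e/(e-1)+O(1/\sqrt b)$ when all budgets are at least $b$. We prove that this rate is optimal over all orders and all weights.

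## 1 Introduction

Many selection tasks in machine learning have diminishing returns, and most of them are solved greedily. The greedy algorithm is deterministic, needs only marginal gains, and never revises a decision. Under a cardinality constraint it is also optimal among efficient algorithms (Nemhauser et al. 1978; Nemhauser and Wolsey 1978).

The situation is less satisfactory when the output is a list. Consider a page of search results shown to users with different interests and different amounts of patience. In the *max-submodular ranking* (MSR) problem of Zhang et al. (2022), each user is a submodular function with a budget, and is evaluated on the prefix that the budget allows. For unit costs, Zhang et al. show that the natural greedy has ratio exactly 2. To protect impatient users, they also propose to weight each function by the inverse of its budget. This variant does better in their unit-cost experiments, but its proven ratio is 3. The optimal ratio $e/(e-1)\approx1.582$ can be reached, but by continuous optimization and randomized rounding (Asadpour et al. 2020).

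Both greedy algorithms choose the first item first. A list has to be read from the top, but it does not have to be written that way. This leads to our question: *in which order should a greedy algorithm fill the positions of a ranking?*

If each position has its own set of candidate items, the order is irrelevant in the worst case: every order has ratio 2 (Fisher et al. 1978). MSR has more structure, because an item is at least as useful at an earlier position as at a later one. One position can therefore stand in for several of its successors, and a sparse set of positions acts as a scaled-down copy of the whole list. A good order fills such copies one after another.

Our results, all for unit costs, are the following.

- For top-down greedy, no weights achieve a ratio below 2, even if they vary from position to position. The ratio of the inverse-budget weights is exactly $13/5$.
- Filling the even positions and then the odd ones, both from the bottom up, gives ratio exactly $9/5$. No order gives the unweighted greedy a ratio below $5/3$.
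- There is a single order for which the unweighted greedy earns at least $\sum_i(1-1/e-1.35/\sqrt{b_i})\,\mathrm{OPT}_i$. Here $b_i$ is the budget of the $i$-th function and $\mathrm{OPT}_i$ is its value in an optimal ranking.
- The square root cannot be improved. On instances with all budgets at least $b$, the best ratio over all orders and weights is $e/(e-1)+\Theta(1/\sqrt b)$.

Section 2 reviews earlier work, and Section 3 defines the algorithms and the tools for analyzing them. Section 4 treats the top-down order and Section 5 the two new orders. Section 6 proves the lower bounds for arbitrary orders, and Section 7 concludes.

## 2 Related work

**Submodular ranking.** Azar and Gamzu (2011) rank items to minimize the average time at which the functions are covered. The budgeted maximization problem was studied by Zhang et al. (2022) and, for unit costs, by Asadpour et al. (2020) under the name sequential submodular maximization. Both papers show that top-down greedy has ratio exactly 2, and Kleinberg et al. (2022) extend this to ordered-submodular objectives. We know of no earlier deterministic greedy for MSR that fills each position once and has a ratio below 2.

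**Assigning items to positions.** MSR with unit costs is a case of submodular maximization over a partition matroid on item–position pairs. Without weights, our Algorithm 1 is the locally greedy algorithm of Fisher et al. (1978). A uniformly random order improves its ratio to $1/0.5096\approx1.96$ (Buchbinder et al. 2018). Continuous greedy achieves $e/(e-1)$ in expectation (Călinescu et al. 2011).

The deterministic algorithms of Buchbinder and Feldman (2024) and Terao (2026) achieve $e/(e-1)+\varepsilon$ by local search, at a cost exponential in $1/\varepsilon$. In polynomial time, their guarantees leave an error inversely proportional to the logarithm of the input size. Our error $O(1/\sqrt b)$ is smaller once $b$ is large compared with the square of that logarithm. In this range it is, to our knowledge, the best deterministic polynomial-time guarantee for MSR with value oracles.

**Building a solution in rounds.** Growing all parts of a solution at the same pace is a known idea. TabularGreedy (Golovin et al. 2009) assigns positions to rounds at random and optimizes an expectation over the assignments. For partition matroids with large capacities, Sun et al. (2020) and Chen et al. (2026) take a proportional share of every part in each round. In MSR every position has capacity one, however large the budgets are, and we use the dominance of earlier positions in place of capacity. The constant $9/5$ is the value at $\ell=2$ of the ratio $1/(1-(1+1/\ell)^{-\ell})$, which appears in the local search of Buchbinder and Feldman (2024).

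## 3 Problem definition

Let $V$ be a set of $n$ items. Let $f_1,\dots,f_m:2^V\to\mathbb R_+$ be non-decreasing submodular functions with $f_i(\emptyset)=0$. We write $f(v\mid S)=f(S\cup\{v\})-f(S)$, $[b]=\{1,\dots,b\}$ and $x^+=\max\{x,0\}$.

**Problem 1 (MSR with unit costs).** Given a positive integer budget $b_i$ for each $f_i$, find a permutation $\pi$ of $V$ that maximizes $\sum_i f_i(\pi_{b_i})$, where $\pi_b$ is the set of the first $b$ items.

Let $B=\max_i b_i$. By adding worthless items we may assume $B\le n$. We denote an optimal permutation by $\pi^*$, its value by OPT, and the value found by an algorithm by ALG. The *ratio* of an algorithm is the supremum of OPT/ALG over all instances and all ways of breaking ties.

A *greedy rule* consists of a total order $\prec$ on the positions $[B]$ and weights $\alpha_j(b)\ge0$ for $1\le j\le b\le B$. Both may depend on $B$, but not on the function values. The rule is *unweighted* if all weights are 1, and *top-down* if $1\prec2\prec\dots\prec B$.

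> **Algorithm 1: greedy with order $\prec$ and weights $\alpha$**
>
> 1. For each position $j\in[B]$, in the order $\prec$, let $a_j$ be an item $v\in V$ with the largest score
> $$s_j(v)=\sum_{i:\,b_i\ge j}\alpha_j(b_i)\,f_i\big(v\mid\{a_{j'}:j'\prec j,\ j'\le b_i\}\big).$$
> 2. In the list $(a_1,\dots,a_B)$, keep only the first copy of each item. Append the unused items and return the result.

After Step 2, the first $b$ items include $a_1,\dots,a_b$, so repetitions do no harm. Each $f_i$ is evaluated $O(nb_i)$ times, whatever the order. The algorithms Greedy-U and Greedy-W of Zhang et al. (2022) are the top-down rules with $\alpha_j(b)=1$ and $\alpha_j(b)=1/b$.

**Upper bounds.** All our guarantees come from one lemma. Zhang et al. analyze Greedy-W by comparing the $j$-th greedy item with the $k$-th optimal item, using a multiplier $d_{jk}$. We do the same, but also give credit for comparisons that are made early.

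**Lemma 1.** *Fix a greedy rule. For $j,k,b\in[B]$, let $d_{jk}\ge0$, $D_j\ge\sum_k d_{jk}$ and $\gamma_b\ge0$, and put*
$$L_b(j,k)=\sum_{j'\preceq j,\ j'\le b}\alpha_{j'}(b)\,d_{j'k}.$$
*Suppose that for every $b\in[B]$ and all $j,k\le b$,*
$$\sum_{j'\le b}\alpha_{j'}(b)\,d_{j'k}\ge\gamma_b,\tag{1}$$
$$\alpha_j(b)\,D_j+\big(\gamma_b-L_b(j,k)\big)^+\le1.\tag{2}$$
*Then $\mathrm{ALG}\ge\sum_i\gamma_{b_i}f_i(\pi^*_{b_i})$.*

*Proof.* Let $o_k$ be the $k$-th item of $\pi^*$. By the choice of $a_j$,
$$\sum_jD_j\,s_j(a_j)-\sum_{j,k}d_{jk}\,s_j(o_k)\ge0.\tag{3}$$
We bound the contribution to (3) of one function $f$ with budget $b$.

Let $j_1\prec\dots\prec j_b$ be the positions in $[b]$. Put $A_t=\{a_{j_1},\dots,a_{j_t}\}$ and $g_t=f(A_t)-f(A_{t-1})$. Let $h_0=0$ and $h_t=\min\{\gamma_b,\min_{k\le b}L_b(j_t,k)\}$. The sequence $h_t$ is non-decreasing, and $h_b=\gamma_b$ by (1).

For each $k\le b$, the partial sums of $\alpha_{j_t}(b)d_{j_tk}$ dominate those of $h_t-h_{t-1}$. The marginals $f(o_k\mid A_{t-1})$ are non-negative and non-increasing in $t$. Hence
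$$
\begin{aligned}
\sum_{t,k\le b}\alpha_{j_t}(b)\,d_{j_tk}\,f(o_k\mid A_{t-1})
&\ge\sum_{t\le b}(h_t-h_{t-1})\sum_{k\le b}f(o_k\mid A_{t-1})&&\triangleright\text{ summation by parts}\\
&\ge\sum_{t\le b}(h_t-h_{t-1})\big(f(\pi^*_b)-f(A_{t-1})\big)&&\triangleright\text{ submodularity, monotonicity}\\
&=\gamma_bf(\pi^*_b)-\sum_{t\le b}(\gamma_b-h_t)\,g_t .
\end{aligned}
$$
The contribution of $f$ to (3) is therefore at most
$$\sum_{t\le b}\big(\alpha_{j_t}(b)D_{j_t}+\gamma_b-h_t\big)g_t-\gamma_bf(\pi^*_b)\ \le\ f(A_b)-\gamma_bf(\pi^*_b),$$
where we used (2). Summing over all functions proves the claim. ∎

**Lower bounds.** Our hard instances have items $a_1,\dots,a_B$ and $o_1,\dots,o_B$, and are described by *users*. A user has a mass, a budget and a set of items that it likes. For each budget we form one coverage function, whose value on $S$ is the total mass of the users with that budget who like an item of $S$.

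A user who likes $a_j$ or $o_j$ will always have budget at least $j$. Thus OPT is at least the mass of the users who like some $o_k$. We will check, by induction along $\prec$, that Algorithm 1 may place $a_j$ at position $j$. Then ALG is the mass of the users who like some $a_j$.

Call a user *open* at position $j$ if its budget is at least $j$ and it likes no $a_{j'}$ with $j'\prec j$. Only open users contribute to $s_j$.

When the weights are positive, ties play no role in these constructions. Give the $t$-th item placed an extra user with budget $B$ and mass $\eta^t$, who likes only that item. This makes every choice strict, and we can let $\eta\to0$.

## 4 Top-down order

### 4.1 Arbitrary weights

The bad instance of Zhang et al. for Greedy-U starves the small budgets, which suggests that suitable weights could improve on 2. They cannot.

**Theorem 1.** *For every top-down rule and every $B$, there is an instance with $\mathrm{OPT}/\mathrm{ALG}\ge2B/(B+1)$. Hence Greedy-U has the best ratio among top-down rules.*

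*Proof.* For $j\le k$ let $W_j(k)=\max\{\alpha_j(b):k\le b\le B\}$. Create a user of mass 1 for each pair $(t,k)\in[B]^2$.

- If $k<t$, the user likes only $o_k$ and has budget $t$.
- If $k\ge t$, the user likes $o_k$ and $a_t$, and has a budget $b\ge k$ with $\alpha_t(b)=W_t(k)$.

The user $(t,k)$ has budget at least $\max\{t,k\}$, and it is open at position $j$ exactly when $t\ge j$. Therefore
$$s_j(a_j)=\sum_{k\ge j}W_j(k),\qquad s_j(a_t)\le\sum_{k\ge t}W_j(k)\ \ (t>j),\qquad s_j(o_k)\le\sum_{t\ge j}W_j(t).$$
So $a_j$ has the largest score at position $j$. We get $\mathrm{ALG}=B(B+1)/2$ and $\mathrm{OPT}=B^2$. ∎

### 4.2 Weighted greedy

Next we determine the price of the weights $1/b$.

**Theorem 2.** *The ratio of Greedy-W is exactly $13/5$.*

*Proof.* For $s>0$ and $\tau\ge0$, define
$$H(s,\tau)=\begin{cases}5\tau/13&\text{if }s\le\tau,\\(12\tau-8s)^+/13&\text{if }s>\tau.\end{cases}$$
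This function is non-decreasing in $\tau$, and $\int_0^\infty H(s,\tau)\,ds=6\tau^2/13$. So in Lemma 1 we may take
$$d_{jk}=\int_{k-1}^k\big(H(s,j)-H(s,j-1)\big)\,ds,\qquad D_j=\frac{12j}{13},\qquad\gamma_b=\frac5{13}.$$
Then $L_b(j,k)=\frac1b\int_{k-1}^kH(s,j)\,ds$, and setting $j=b$ gives (1).

For $s,j\le b$ we have $13H(s,j)\ge12j-8b$ in both cases of the definition. Hence $D_j/b+\gamma_b-L_b(j,k)\le1$. Since also $D_j/b\le1$, condition (2) holds, and $\mathrm{ALG}\ge\frac5{13}\mathrm{OPT}$.

For the lower bound, fix $N$ and put
$$\delta_t=\frac1{t(t+1)(t+2)},\qquad q_t=\Big\lceil\frac{t+2}2\Big\rceil,\qquad B=N+q_N.$$
For $t\in[N]$ and $k\le t+q_t$, create a user $(t,k)$.

- If $k\le t$, it likes only $o_k$, and has budget $t$ and mass $t\delta_t$.
- If $k>t$, it likes $o_k$ and $a_t$, and has budget $k$ and mass $k\delta_t$.

This user is open at position $j$ exactly when $t\ge j$, and it then adds $\delta_t$ to the score of each item it likes. For $j\le N$,
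$$s_j(o_k)\le\sum_{t=j}^\infty\delta_t=\frac{j+2}2\,\delta_j\le q_j\delta_j=s_j(a_j).$$
The later items $a_t$ score no more, since $q_{t+1}\delta_{t+1}\le\frac{t+4}2\cdot\frac t{t+3}\,\delta_t\le q_t\delta_t$. After position $N$ all scores are zero. Thus
$$\mathrm{ALG}=\sum_{t\le N}\delta_t\sum_{k=t+1}^{t+q_t}k=\tfrac58\ln N+O(1),\qquad \mathrm{OPT}=\mathrm{ALG}+\sum_{t\le N}t^2\delta_t=\tfrac{13}8\ln N+O(1).$$
Letting $N\to\infty$ completes the proof. ∎

## 5 Interleaved orders

We now set all weights to 1 and change only the order.

### 5.1 Even–odd greedy

The *even–odd order* takes the even positions in decreasing order, and then the odd positions in decreasing order. For $B=7$ it is $6,4,2,7,5,3,1$.

**Theorem 3.** *The unweighted greedy with the even–odd order is a $9/5$-approximation for MSR with unit costs.*

*Proof.* Each position is compared with the optimal items at that position and the next one. Positions 1 and 2 come last in their passes, which leaves them room for the first optimal item. Precisely, let
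$$
\begin{aligned}
&d_{jj}=d_{j,j+1}=2/9\quad\text{for even }j, &&d_{21}=2/9,\\
&d_{jj}=d_{j,j+1}=3/9\quad\text{for odd }j\ge3, &&d_{11}=5/9,\quad d_{12}=3/9.
\end{aligned}
$$
All other multipliers are zero, and indices beyond $B$ are ignored. Let $\gamma_b=5/9$. Condition (1) holds because $d_{11}=5/9$ and $d_{k-1,k}+d_{kk}=5/9$ for $k\ge2$.

To check (2), fix $j,k\le b$.

- If $j\ge4$ is even, take $D_j=4/9$. Then $D_j+\gamma_b=1$.
- If $j=2$, or $j\ge3$ is odd, take $D_j=6/9$. Here $b\ge2$, and every even position $j'$ satisfies $j'\preceq j$. The even position $\max\{2,2\lfloor k/2\rfloor\}\le b$ gives $L_b(j,k)\ge2/9$, so the left side of (2) is at most $6/9+3/9$.
- If $j=1$, take $D_1=8/9$. This position is last, so $L_b(1,k)\ge\gamma_b$ by (1).

Lemma 1 gives $\mathrm{ALG}\ge\frac59\mathrm{OPT}$. ∎

**Remark 1.** *The ratio $9/5$ is tight for this algorithm.*

*Proof.* Let $B$ be even. For each $k\le B-2$, create a user with mass 4 and budget $k$ who likes only $o_k$. For each such $k$ and each $j\in\{k+1,k+2\}$, create a user with budget $j$ who likes $o_k$ and $a_j$. Its mass is 3 if $j$ is even and 2 if $j$ is odd. Finally, add users with budget $j$ who like only $a_j$, so that the total mass liking $a_j$ is 6 for even $j$ and 4 for odd $j$.

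At an even position $j$, the item $o_k$ scores at most 5 if $k<j$. If $k\ge j$, its user of mass 3 is no longer open, so it scores at most 6. At an odd position $j$, it scores at most 2 if $k<j$ and at most 4 if $k\ge j$. In both cases $a_j$ has the largest score. Hence $\mathrm{ALG}=5B$ and $\mathrm{OPT}\ge9(B-2)$. ∎

### 5.2 Triangular greedy

More passes make the solution grow more evenly, but each position must then stand in for more of its successors. We balance the two effects by using on the order of $\sqrt j$ passes around position $j$.

Cut the positions into consecutive *rows* of lengths $1,2,3,\dots$, that is, $\{1\},\{2,3\},\{4,5,6\},\dots$. Give the positions of row $\ell$ the *stamps* $0,\frac1\ell,\dots,\frac{\ell-1}\ell$. The *triangular order* takes the positions by non-decreasing stamp, with ties broken in any fixed way. Let
$$\ell(b)=\max\{\ell:\ell(\ell+1)/2\le b\}$$
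be the number of complete rows in $[b]$.

**Theorem 4.** *The unweighted greedy with the triangular order satisfies*
$$\mathrm{ALG}\ \ge\ \Big(1-\frac1e\Big)\sum_i\frac{\ell(b_i)}{\ell(b_i)+3}\,f_i(\pi^*_{b_i})\ \ge\ \sum_i\Big(1-\frac1e-\frac{1.35}{\sqrt{b_i}}\Big)f_i(\pi^*_{b_i}).$$

*Proof.* For $\ell\ge0$, put $N_\ell=\ell(\ell+3)/2$ and $\rho_\ell=\ell/(\ell+3)$. Note that $b\le N_{\ell(b)}$. For $\ell,k\ge1$ define
$$c_{\ell k}=\rho_\ell\,I[k\le N_\ell]-\rho_{\ell-1}\,I[k\le N_{\ell-1}]\ \ge0,$$
where $I[\cdot]$ is the indicator function. Since $\rho_\ell N_\ell=\ell^2/2$, we have $\sum_kc_{\ell k}=\ell-\frac12$. By telescoping,
$$\sum_{\ell\le\ell(b)}c_{\ell k}=\rho_{\ell(b)}\qquad\text{for all }k\le b.\tag{4}$$

For a position $j$ in row $\ell$ with stamp $\theta$, let
$$d_{jk}=c_{\ell k}\big(e^{\theta+1/\ell-1}-e^{\theta-1}\big),\qquad D_j=e^{\theta-1}.$$
Comparing power series shows that $e^x-1\le x/(1-x/2)$ for $0\le x\le1$. Hence $(\ell-\frac12)(e^{1/\ell}-1)\le1$, and so $\sum_kd_{jk}\le D_j$.

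Let $\gamma_b=(1-1/e)\rho_{\ell(b)}$. Over a complete row $\ell$, the multipliers $d_{jk}$ add up to $(1-1/e)c_{\ell k}$. Together with (4), this gives (1).

Now let $j,k\le b$, and let $\theta$ be the stamp of $j$. In every row $\ell\le\ell(b)$, the positions with stamp below $\theta$ precede $j$. Their multipliers for $k$ add up to
$$c_{\ell k}\big(e^{\lceil\theta\ell\rceil/\ell-1}-e^{-1}\big)\ge c_{\ell k}\big(e^{\theta-1}-e^{-1}\big).$$
By (4), $L_b(j,k)\ge\rho_{\ell(b)}(e^{\theta-1}-e^{-1})$. Therefore
$$D_j+\big(\gamma_b-L_b(j,k)\big)^+\le e^{\theta-1}+\rho_{\ell(b)}\big(1-e^{\theta-1}\big)\le1,$$
which is (2). Lemma 1 gives the first inequality of the theorem.

For the second, $b\le N_{\ell(b)}$ implies $\ell(b)+3\ge\sqrt{2b}$. Thus $\rho_{\ell(b)}\ge1-3/\sqrt{2b}$, and $3(1-1/e)/\sqrt2<1.35$. ∎

Theorem 3 is the stronger guarantee for small budgets and Theorem 4 for large ones. Running both orders and keeping the better list gives both.

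## 6 Arbitrary orders

### 6.1 Unweighted greedy

Four positions already keep the unweighted greedy away from $e/(e-1)$.

**Theorem 5.** *Every unweighted rule has ratio at least $5/3$.*

*Proof.* Let $B=4$. Write $(k)$ for a user with budget $k$ who likes only $o_k$. Write $(k,j)$ for a user with budget $\max\{k,j\}$ who likes $o_k$ and $a_j$. Masses are 1 unless stated otherwise.

| Order | Users | Scores of $a_1,\dots,a_4$ | ALG | OPT |
|---|---|---|---|---|
| $1\prec2$ | $(1),(2,1)$ | $1,0,0,0$ | 1 | 2 |
| $2\prec1\prec3$ | $(1),(2),(3,1),(1,2)$ | $1,1,0,0$ | 2 | 4 |
| $3\prec2\prec1$ | $(1),(2),(3,1),(1,2),(2,3)$ | $1,1,1,0$ | 3 | 5 |
| $2\prec3\prec1$ and $2\prec4$ | $(1),(2),(3,1),(4,2),(1,3)$ | $1,1,1,0$ | 3 | 5 |
| $4\prec2\prec3\prec1$ | $(1,2),(2,2),(3,2)$, and with mass 2: $(1),(2),(3),(4,1),(1,3),(2,4)$ | $2,3,2,2$ | 9 | 15 |

The five cases cover all orders. The third column lists the values $s_j(a_j)$. Adding up the open users at each position shows that no other item scores more. In every row, $\mathrm{OPT}/\mathrm{ALG}\ge5/3$. ∎

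### 6.2 Large budgets and arbitrary weights

Our last result shows that the error term of Theorem 4 has the right order, even if weights are allowed.

**Theorem 6.** *Let $r\ge120$ be an integer and $B=2r^2$. For every greedy rule there is an instance with all budgets in $[r^2,2r^2]$ on which*
$$\mathrm{ALG}\le\lambda\cdot\mathrm{OPT},\qquad\text{where }\lambda=1-\frac1e-\frac1{200\,r}.$$

The difficulty is that the instance has to anticipate the choices of the rule, which in turn depend on the instance. We will make $a_j$ imitate a mixture $\sum_kp_{jk}o_k$ of optimal items. We first defeat every fixed matrix $p$ of mixtures, and then use a fixed-point argument to find a matrix that agrees with the rule.

Let $Q=\{r^2,\dots,2r^2\}$, and let $\mathcal P$ be the set of row-stochastic $B\times B$ matrices. Add a symbol $\infty$ that comes last in $\prec$. Let $\mathcal Z$ be the set of non-negative vectors $z=(z_{bkj})$ with sum 1, indexed by $b\in Q$, $k\in[b]$ and $j\in[b]\cup\{\infty\}$. The entry $z_{bkj}$ will be the mass of a user with budget $b$ who likes $o_k$ and, if $j\ne\infty$, also $a_j$.

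For $p\in\mathcal P$, $z\in\mathcal Z$, $b\in Q$ and $j,k\le b$, define
$$y_{bk}(j)=\sum_{j'\succeq j}z_{bkj'},\qquad x_b(j)=\sum_{k\le b}p_{jk}\,y_{bk}(j).$$
These will be the marginal gains of $o_k$ and of $a_j$ at position $j$, for the function with budget $b$. We say that $z$ *defeats* $p$ if
$$\sum_{k\le b}z_{bkj}\le x_b(j)\quad\text{for all }b\in Q,\ j\le b,\tag{5}$$
$$\sum_{b\in Q}\sum_{j\le b}x_b(j)\le\lambda.\tag{6}$$

**Step 1: defeating a fixed matrix.**

**Lemma 2.** *Every $p\in\mathcal P$ is defeated by some $z\in\mathcal Z$.*

A widely spread mixture spends effort on items beyond a function's budget, while a concentrated one is easy to anticipate. Both losses are measured by
$$\Lambda_b=b-\sum_{j,k\le b}\ln(1+p_{jk}).$$
The next observation says that one of them must occur.

**Observation 1.** *If $\sum_{j\le k}p_{jk}\ge\frac12$ for all $k\in Q$, then $\Lambda_b\ge r/20$ for some $b\in Q$.*

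*Proof.* The rows of $p$ sum to 1, and $\ln(1+x)\le x-x^2/4$ on $[0,1]$. Hence
$$\Lambda_b\ge\sum_{j\le b<k}p_{jk}+\frac14\sum_{j,k\le b}p_{jk}^2 .$$
Split $\{r^2+1,\dots,2r^2\}$ into $r$ blocks of the form $J=\{b+1,\dots,b+r\}$. Each block satisfies $\sum_{k\in J}\sum_{j\le k}p_{jk}\ge r/2$.

If, for some block, the terms with $j\le b$ contribute at least $r/20$, then $\Lambda_b\ge r/20$. Otherwise every block has $\sum_{j,k\in J}p_{jk}\ge9r/20$. By the Cauchy–Schwarz inequality, $\sum_{j,k\in J}p_{jk}^2\ge81/400$. Summing over the blocks gives $\Lambda_B\ge81r/1600\ge r/20$. ∎

*Proof of Lemma 2.* Suppose that $\sum_{j\le b}p_{jb}<\frac12$ for some $b\in Q$. Then the vector with $z_{bb\infty}=1$ satisfies (5) and (6), because $\lambda>\frac12$.

Otherwise, fix $b\in Q$ with $\Lambda_b\ge r/20$, and let $j_1\prec\dots\prec j_b$ be the positions in $[b]$. For $k\le b$ and $0\le t\le b$, put
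$$u_k(t)=\prod_{\tau\le t}\frac1{1+p_{j_\tau k}},\qquad G_t=b-\sum_{k\le b}u_k(t).$$
Then $G_0=0$ and
$$G_t-G_{t-1}=\sum_{k\le b}p_{j_tk}\,u_k(t).\tag{7}$$
By the inequality of arithmetic and geometric means,
$$G_b\le b-b\,e^{-1+\Lambda_b/b}\le b\Big(1-\frac1e\Big)-\frac{\Lambda_b}e.\tag{8}$$

Define $Y_k:[0,\infty)\to[0,1]$ by $Y_k(G_t)=u_k(t)$, linearly between these points, and as a constant after $G_b$. This is consistent, because $G_t=G_{t-1}$ forces $u_k(t)=u_k(t-1)$ for all $k$. Each $Y_k$ is non-increasing, $Y_k(0)=1$, and
$$\sum_{k\le b}Y_k(g)=b-\min\{g,G_b\}.\tag{9}$$

Let $X_0=0$ and $X_t=X_{t-1}+\sum_{k\le b}p_{j_tk}Y_k(X_{t-1})$. Set
$$z_{bkj_t}=\frac{Y_k(X_{t-1})-Y_k(X_t)}b,\qquad z_{bk\infty}=\frac{Y_k(X_b)}b,$$
and set the entries for all other budgets to zero. By telescoping, $z\in\mathcal Z$ and $y_{bk}(j_t)=Y_k(X_{t-1})/b$. Hence $x_b(j_t)=(X_t-X_{t-1})/b$, and (5) follows from (9).

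We claim that $X_t\le G_t+1$ for all $t$. This is true for $t=0$. If $X_{t-1}\le G_t$, the claim holds because $X_t-X_{t-1}\le1$. If $X_{t-1}>G_t$, then $Y_k(X_{t-1})\le u_k(t)$ for all $k$. By (7) we get $X_t-X_{t-1}\le G_t-G_{t-1}$, and the claim follows by induction.

By the claim and (8), the left side of (6) is
$$\frac{X_b}b\le1-\frac1e-\frac{\Lambda_b/e-1}b .$$
For $r\ge120$ we have $\Lambda_b/e-1\ge r/(20e)-1\ge r/100$. Since $b\le2r^2$, this proves (6). ∎

**Step 2: matching the matrix to the rule.** We use the theorem of Kakutani (1941). It states that a correspondence $\Gamma$ from a non-empty compact convex subset of a Euclidean space to itself, with closed graph and non-empty convex values, has a point $w\in\Gamma(w)$.

*Proof of Theorem 6.* For $z\in\mathcal Z$ and $j,k\in[B]$, define
$$\sigma_{jk}(z)=\sum_{b\in Q,\ b\ge\max\{j,k\}}\alpha_j(b)\,y_{bk}(j).$$
Let $P(z)$ be the set of matrices $p\in\mathcal P$ with $\sum_kp_{jk}\sigma_{jk}(z)=\max_k\sigma_{jk}(z)$ for all $j$. Let $Z(p)$ be the set of vectors that defeat $p$.

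Both sets are defined by linear constraints, so they are convex. The first is clearly non-empty, and the second is non-empty by Lemma 2. All constraints are non-strict and continuous in $(p,z)$, so the correspondence $(p,z)\mapsto P(z)\times Z(p)$ has a closed graph. By Kakutani's theorem, there is a pair with $p\in P(z)$ and $z\in Z(p)$.

Create the users described by $z$. For each $b\in Q$ and $j\le b$, add a user with budget $b$ who likes only $a_j$ and has mass $x_b(j)-\sum_kz_{bkj}$. This mass is non-negative by (5). The users with budget $b$ who like $a_j$ now have total mass $x_b(j)$, and none of them likes another item $a_{j'}$.

At position $j$, the item $o_k$ has score $\sigma_{jk}(z)$, and the items already placed have score zero. For $j'\succeq j$ we have $y_{bk}(j')\le y_{bk}(j)$, and therefore
$$s_j(a_{j'})=\sum_{b\in Q,\ b\ge\max\{j,j'\}}\alpha_j(b)\,x_b(j')\ \le\ \sum_kp_{j'k}\,\sigma_{jk}(z)\ \le\ \max_k\sigma_{jk}(z).$$
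For $j'=j$ both inequalities are equalities, the second because $p\in P(z)$. So $a_j$ has the largest score at position $j$.

By (6) we have $\mathrm{ALG}\le\lambda$, while $\mathrm{OPT}\ge1$ because the entries of $z$ sum to 1. ∎

We can now state the answer to our question for large budgets.

**Corollary 1.** *On instances whose budgets are all at least $b$, the best ratio of a greedy rule is $e/(e-1)+\Theta(1/\sqrt b)$. The unweighted greedy with the triangular order attains this rate for all $b$ at once.*

*Proof.* Theorem 4 gives the ratio $\frac e{e-1}\big(1+3/\ell(b)\big)$, and $\ell(b)=\Theta(\sqrt b)$. For the lower bound, apply Theorem 6 with $r=\max\{120,\lceil\sqrt b\rceil\}$. ∎

## 7 Conclusions

We have studied the order in which a greedy algorithm fills a ranking. Reweighting the functions cannot take the top-down greedy below ratio 2, and the inverse-budget weights raise its ratio to $13/5$. Reordering the positions needs no additional evaluations. It gives $9/5$ on all instances, and it approaches $e/(e-1)$ as the budgets grow, at the best rate that any greedy rule can have.

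We have not determined the best ratio of an unweighted rule over all instances, which lies between $5/3$ and $9/5$. Our lower bounds do not cover orders or weights that are random or that depend on observed function values. Finally, all our results concern the worst case, and how the new orders behave on real data remains to be tested.

## References

Asadpour A, Niazadeh R, Saberi A, Shameli A (2020) Ranking an assortment of products via sequential submodular optimization. arXiv:2002.09458

Azar Y, Gamzu I (2011) Ranking with submodular valuations. SODA, pp 1070–1079

Buchbinder N, Feldman M (2024) Deterministic algorithm and faster algorithm for submodular maximization subject to a matroid constraint. arXiv:2408.03583

Buchbinder N, Feldman M, Filmus Y, Garg M (2018) Online submodular maximization: beating 1/2 made simple. arXiv:1807.05529

Călinescu G, Chekuri C, Pál M, Vondrák J (2011) Maximizing a monotone submodular function subject to a matroid constraint. SIAM J Comput 40(6):1740–1766

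Chen W, Chen Y, Crawford VG (2026) Bicriteria algorithms for submodular cover with partition and fairness constraints. arXiv:2601.11755

Fisher ML, Nemhauser GL, Wolsey LA (1978) An analysis of approximations for maximizing submodular set functions II. Math Program Study 8:73–87

Golovin D, Krause A, Streeter M (2009) Online learning of assignments that maximize submodular functions. arXiv:0908.0772

Kakutani S (1941) A generalization of Brouwer's fixed point theorem. Duke Math J 8(3):457–459

Kleinberg J, Ryu E, Tardos É (2022) Ordered submodularity and its applications to diversifying recommendations. arXiv:2203.00233

Nemhauser GL, Wolsey LA (1978) Best algorithms for approximating the maximum of a submodular set function. Math Oper Res 3(3):177–188

Nemhauser GL, Wolsey LA, Fisher ML (1978) An analysis of approximations for maximizing submodular set functions I. Math Program 14:265–294

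Sun X, Zhang J, Zhang Z (2020) Simple deterministic approximation for submodular multiple knapsack problem. arXiv:2003.11450

Terao T (2026) Nearly-linear query algorithm for submodular maximization subject to a matroid constraint. arXiv:2611.05021

Zhang G, Tatti N, Gionis A (2022) Ranking with submodular functions on a budget. arXiv:2204.04168
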